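# Lagrangian conditions for a nonsmooth vector minimax without scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian necessary conditions are obtained for a local weak minimax of a locally Lipschitz vector function. The order cone is pointed and solid, and the constraints satisfy Robinson's stability condition. For locally convexlike inner problems, one weight vector serves both the inner and the outer problem, provided that the set of inner weights cannot be approximately retracted onto its part on the boundary of the dual cone. This proviso exactly describes the weight sets that guarantee the rule in two cases: for the Pareto order with at most four objectives, and for weight sets cut out by linear equations. A convexified rule holds without convexity if no inner Karush-Kuhn-Tucker weight lies on that boundary.

*2020 Mathematics subject classification:* primary 90C29; secondary 49K35, 90C47.

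*Keywords and phrases:* vector-valued minimax, generalized Jacobian, smoothing, convexlike function, retract.

## 1. Introduction

The inner problem of a vector minimax usually has a whole front of weak maxima, which moves with the outer variable. A point may be a minimax merely because this front ends there, and the Lagrangian conditions can then fail, even for concave data. This paper gives a topological condition on the inner multipliers which prevents the failure.

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^r$ be locally Lipschitz. Let $g$ and $h$ be locally Lipschitz functions from $\mathbb R^n$ and $\mathbb R^m$ into Euclidean spaces containing closed convex cones $T$ and $S$. Let $Q\subset\mathbb R^r$ be a closed convex pointed cone, and fix $e\in\operatorname{int}Q$. Write $a\le b$ for $b-a\in Q$, and $a<b$ for $b-a\in\operatorname{int}Q$. The problem is

$$\text{(WMM)}\qquad \operatorname{WMIN}_{x\in X}\ \operatorname{WMAX}_{y\in Y}f(x,y),$$

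where $X:=\{x:-g(x)\in T\}$ and $Y:=\{y:-h(y)\in S\}$.

Fix $(\bar x,\bar y)\in X\times Y$. Put $\bar f:=f(\bar x,\bar y)$ and $Y_\delta:=\{y\in Y:\|y-\bar y\|\le\delta\}$. Let $E_\delta(x)$ be the set of weak maxima of $f(x,\cdot)$ on $Y_\delta$, that is, of those $y\in Y_\delta$ for which no $y'\in Y_\delta$ has $f(x,y')>f(x,y)$.

**DEFINITION 1.** The point $(\bar x,\bar y)$ is a *local weak minimax* if, for every sufficiently small $\delta>0$, $\bar y\in E_\delta(\bar x)$ and there are no $c>0$, $x_k\in X$ and $y_k\in E_\delta(x_k)$ with

$$x_k\to\bar x,\qquad f(x_k,y_k)\to\bar f,\qquad f(x_k,y_k)<\bar f-c\|x_k-\bar x\|e .$$

This localizes the usual vector minimax [12], allowing an error $o(\|x-\bar x\|)$ as in [6]. For $r=1$ it includes the local minimax points of [9].

Denote Clarke's generalized Jacobian by $\partial$, and split $A\in\partial f(x,y)$ into blocks $(A_x,A_y)$. The stability conditions

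$$0\in\operatorname{int}[h(\bar y)+\zeta(\mathbb R^m)+S],\qquad 0\in\operatorname{int}[g(\bar x)+\eta(\mathbb R^n)+T],\tag{1.1}$$

for all $\zeta\in\partial h(\bar y)$ and $\eta\in\partial g(\bar x)$, are assumed throughout. A *weight* is a row vector in $\Sigma:=\{\tau\in Q^*:\tau e=1\}$, where $Q^*$ is the dual cone. It is *degenerate* if it lies in $\Sigma_0:=\Sigma\setminus\operatorname{int}Q^*$. For $J\subset\Sigma$ define

$$N_h(y):=\{\lambda\zeta:\lambda\in S^*,\ \lambda h(y)=0,\ \zeta\in\partial h(y)\},$$

$$\Gamma(J):=\{\tau A_x:\tau\in J,\ A\in\partial f(\bar x,\bar y),\ \tau A_y\in N_h(\bar y)\},$$

and define $N_g(x)$ like $N_h(y)$. The Lagrangian rule studied here is

$$(\mathrm L_J)\qquad 0\in\operatorname{co}\Gamma(J)+N_g(\bar x).$$

For a single weight $\tau$, the rule $(\mathrm L_\tau)$ provides $A^j\in\partial f(\bar x,\bar y)$, $\zeta^j\in\partial h(\bar y)$, $\lambda^j\in S^*$ $(j=0,\dots,n)$, $\eta\in\partial g(\bar x)$, $\pi\in T^*$, and a convex combination $\xi$ of the $A^j_x$, with

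$$\tau A^j_y=\lambda^j\zeta^j,\qquad \lambda^jh(\bar y)=0,\qquad \tau\xi+\pi\eta=0,\qquad \pi g(\bar x)=0 .$$

The matrix $\Pi:=e\pi$ then maps $T+g(\bar x)$ into $Q$, and

$$\operatorname{ran}(\xi+\Pi\eta)\cap\operatorname{int}Q=\emptyset.\tag{1.2}$$

Craven and Luu [6, Theorem 1] obtained (1.2), together with separate conditions for the inner problem. Besides (1.1), they assumed invexity, linear independence of active gradients, continuity of the multipliers of smoothed problems, and linear growth of $\tau f(\bar x,\cdot)$ at $\bar y$ for some $\tau$. Through their Proposition 2 they also assumed that $\bar x$ minimizes the inner value of $\tau f$, up to a quadratic term. Their minimax is thus a scalar one by hypothesis, and Example 1 below shows that this hypothesis cannot simply be deleted.

Scalar minimax problems have since been treated in [7, 8, 9, 11], and the case $r=1$ of the present results is close to known estimates for value functions (see [7]). For vector objectives, the Fermat rules of [3] concern a different solution concept, which compares whole image sets. The bilevel conditions of [10] need a calmness assumption involving the frontier map. Tanino's sensitivity analysis of convex Pareto fronts [16] uses a normality condition that excludes degenerate weights.

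Theorem 1 requires no scalarization, growth, linear independence or continuity of multipliers, and it admits degenerate weights. It proves $(\mathrm L_\tau)$ for locally convexlike inner problems whose weight set is *linked* (Section 3). For polyhedral $Q$, the weight set is linked whenever its degenerate part is empty or not contractible. Both hypotheses are automatic for $r=1$, and this case already yields (1.2) in the setting of [6]. Theorem 2 treats nonconvex inner problems that have no degenerate Karush-Kuhn-Tucker weights. Theorem 3 shows that linking cannot be weakened when $Q=\mathbb R^r_+$ with $r\le4$, or when the weight set is cut out by linear equations.

## 2. Smoothed value functions

Let $L>0$ be a Lipschitz constant for $g$ near $\bar x$, and for all $\tau f$ $(\tau\in\Sigma)$ near $(\bar x,\bar y)$.

By separation, (1.1) means that $\lambda\in S^*$, $\lambda h(\bar y)=0$ and $0\in\lambda\,\partial h(\bar y)$ force $\lambda=0$, and similarly for $g$. Normalizing multipliers shows that this property persists near $\bar y$. It also shows that limits of elements of $N_h(y)$, as $y\to\bar y$ in $Y$, belong to $N_h(\bar y)$. Two standard consequences are needed [14, 9.44 and 10.50]. The limiting normal cone to $Y$ at $y$ near $\bar y$ lies in $N_h(y)$, and

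$$\operatorname{dist}(x,X)=O(\operatorname{dist}(g(x),-T))\qquad\text{for $x$ near }\bar x.\tag{2.1}$$

For a nonempty compact convex $J\subset\Sigma$, put $\varphi_J(z):=\min_{\tau\in J}\tau z$. Thus $\varphi_\Sigma(z)$ is the largest $\theta$ with $z\ge\theta e$, the scalarization of Pascoletti and Serafini [13].

**LEMMA 1.** *Let $(x,y)$ be near $(\bar x,\bar y)$, with $y\in Y$. Let $z\in\mathbb R^r$ and $F:=\varphi_J(f-z)$. Call $\tau\in J$ active if $\tau(f(x,y)-z)=F(x,y)$.*

(a) *Suppose that, for $y'\in Y$,*
$$F(x',y')\le F(x,y)+b(x'-x)+b'(y'-y)+o(\|(x',y')-(x,y)\|).$$
*Then $\tau A_x=b$ and $\tau A_y-b'\in N_h(y)$, for some active $\tau$ and some $A\in\partial f(x,y)$.*

(b) *Suppose that $y$ locally maximizes $F(x,\cdot)-\varepsilon\|\cdot-y\|$ on $Y$, where $\varepsilon\ge0$. Then $\operatorname{dist}(\tau B,N_h(y))\le\varepsilon$ for some active $\tau$ and some $B\in\partial[f(x,\cdot)](y)$. Moreover $\tau B=\tau A_y$ for some $A\in\partial f(x,y)$.*

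**PROOF.** In (a), $(-b,-b')$ is a Fréchet subgradient of $-F$ plus the indicator of $\mathbb R^n\times Y$. By the sum and chain rules for limiting subgradients [14, 10.10 and 10.49], it lies in $-\tau\,\partial f(x,y)+\{0\}\times N_h(y)$ for some active $\tau$. The same rules, applied in $y$ alone, give the first part of (b). The last part holds because $\partial(\tau f)=\tau\,\partial f$, and a partial generalized gradient lies in the projection of the full one [4, 2.6.6 and 2.3.16]. □

The next proposition uses mollifiers, as in [5, 6], to construct descent points that depend continuously on the weights.

**PROPOSITION 1.** *Let $\mathcal J$ be a family of nonempty compact convex subsets of $\Sigma$, compact in the Hausdorff metric, and let $\delta_0>0$. Suppose that, for each $J\in\mathcal J$, the rule $(\mathrm L_J)$ fails and $\varphi_J(f(\bar x,\cdot)-\bar f)\le0$ on $Y_{\delta_0}$. Then there are $c,\delta_1>0$ and, for all small $t>0$, continuous maps $x_t:\mathcal J\to\mathbb R^n$ such that, uniformly in $J$,*

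$$\|x_t(J)-\bar x\|\le t,\qquad \operatorname{dist}(x_t(J),X)=O(t^{3/2}),$$

$$\varphi_J(f(x_t(J),y)-\bar f)\le-ct\qquad(y\in Y_{\delta_1}).$$

**PROOF.** For small $\delta\le\delta_0/2$, put $p(y):=(\max\{\|y-\bar y\|-\delta,0\})^2$ and

$$W_J(x):=\max_{y\in Y_{2\delta}}\,[\varphi_J(f(x,y)-\bar f)-p(y)].$$

This is continuous in $(J,x)$, is $L$-Lipschitz in $x$, and vanishes at $\bar x$. A maximizer $y$ satisfies $p(y)\le2L\|x-\bar x\|$. Hence $\|y-\bar y\|<2\delta$ when $\|x-\bar x\|<\delta^2/(2L)$. If $W_J$ is differentiable at such an $x$, then Lemma 1(a), with $b'=p'(y)$, gives $\tau\in J$ and $A\in\partial f(x,y)$ with

$$\nabla W_J(x)=\tau A_x,\qquad \operatorname{dist}(\tau A_y,N_h(y))\le2\delta.\tag{2.2}$$

Let $\tilde W_J$ and $\tilde g$ be the convolutions of $W_J$ and $g$ with a smooth probability density supported in the ball of radius $t^2$. Define

$$\Phi_J(x):=\tilde W_J(x)+\frac1{2t^2}\operatorname{dist}(\tilde g(x),-T)^2 .$$

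Then $\nabla\Phi_J(x)=b+\pi\eta$, where $b$ and $\eta$ are averages of derivatives of $W_J$ and $g$ within distance $t^2$ of $x$. Here $\pi=t^{-2}(\tilde g(x)-w)^{\mathsf T}$, with $w$ the projection of $\tilde g(x)$ on $-T$. Hence $\pi\in T^*$, $\pi w=0$ and $\|w-g(\bar x)\|\le\|\tilde g(x)-g(\bar x)\|$.

There are $\delta,c>0$ such that, for all small $t$,

$$\|\nabla\Phi_J(x)\|\ge2c\qquad(J\in\mathcal J,\ \|x-\bar x\|\le2t).\tag{2.3}$$

Otherwise $b_k+\pi_k\eta_k\to0$ along sequences with $\delta_k\to0$, $t_k/\delta_k^2\to0$ and $J_k\to J\in\mathcal J$. By (2.2) and upper semicontinuity, a subsequence has $b_k\to b\in\operatorname{co}\Gamma(J)$ and $\eta_k\to\eta\in\partial g(\bar x)$. If $\pi_k$ were unbounded, a cluster point of $\pi_k/\|\pi_k\|$ would contradict (1.1). So $\pi_k$ has a cluster point $\pi\in T^*$, with $\pi g(\bar x)=0$ and $b+\pi\eta=0$. This is $(\mathrm L_J)$, contrary to hypothesis.

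Let $x_t(J)$ be the position at time $t$ of the solution of

$$\dot x=-\nabla\Phi_J(x)^{\mathsf T}/\|\nabla\Phi_J(x)\|,\qquad x(0)=\bar x.$$

For fixed $t$, the field is continuous in $(J,x)$ and uniformly Lipschitz in $x$ on the ball in (2.3). So $x_t$ is defined and continuous, and $\|x_t(J)-\bar x\|\le t$. Since $\Phi_J(\bar x)=O(t^2)$,

$$\Phi_J(x_t(J))\le-2ct+O(t^2).$$

Therefore $W_J(x_t(J))\le-ct$ for small $t$, which is the last assertion with $\delta_1:=\delta$. Also $\tilde W_J(x_t(J))\ge-L(t+t^2)$, so $\operatorname{dist}(\tilde g(x_t(J)),-T)^2=O(t^3)$. As $\|\tilde g-g\|\le Lt^2$, (2.1) gives the distance estimate. □

## 3. Locally convexlike problems and their weights

Let $P_\delta(x):=f(x,Y_\delta)-Q$. Let $M_\delta$ be the compact convex set of those $\tau\in\Sigma$ for which $\bar y$ maximizes $\tau f(\bar x,\cdot)$ on $Y_\delta$.

**DEFINITION 2.** The inner problem is *locally convexlike* at $(\bar x,\bar y)$, with *weight set* $M$, if the following hold for each sufficiently small $\delta>0$:

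- $M_\delta=M$;
- $\bar f$ has a neighbourhood $O$ such that $O\cap\operatorname{co}P_\delta(x)\subset P_\delta(x)$ for all $x\in X$ near $\bar x$.

If also $\bar y\in E_\delta(\bar x)$, then $\bar f$ is a boundary point of $\operatorname{co}P_\delta(\bar x)$, so $M\ne\emptyset$.

Recall that $(-f(x,\cdot),h)$ is *invex* at $y$ if to each $y'$ there corresponds a vector $v$ with

$$f(x,y')-f(x,y)\le Bv,\qquad h(y')-h(y)-\zeta v\in S,$$

for all $B\in\partial[f(x,\cdot)](y)$ and $\zeta\in\partial h(y)$.

**PROPOSITION 2.** *The inner problem is locally convexlike in each of the following cases:*

(i) *$r=1$;*

(ii) *$Y$ is convex, and $f(x,\cdot)$ is $Q$-concave for $x$ near $\bar x$;*

(iii) *$(-f(x,\cdot),h)$ is invex at $y$ for all feasible $(x,y)$ near $(\bar x,\bar y)$, and $\bar y$ is an isolated solution in $Y$ of $f(\bar x,y)\ge\bar f$.*

**PROOF.** In cases (i) and (ii), $P_\delta(x)$ is convex and $M_\delta$ is constant for small $\delta$.

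In case (iii), suppose that $\tau B=\lambda\zeta\in N_h(y)$ at a feasible $(x,y)$ near $(\bar x,\bar y)$. Then, for $y'\in Y$,

$$\tau f(x,y')-\tau f(x,y)\le\lambda\zeta v\le\lambda(h(y')-h(y))\le0.\tag{3.1}$$

With Lemma 1(b), this shows that $M_\delta$ does not depend on $\delta$.

Now let $z\in\operatorname{co}P_\delta(x)$. Let $y$ maximize $\varphi_\Sigma(f(x,\cdot)-z)$ on $Y_\delta$, with value $\theta$. Then $f(x,y)\ge z+\theta e$ and $\theta\ge\varphi_\Sigma(f(x,\bar y)-z)$. By compactness and isolation, $y\to\bar y$ as $(x,z)\to(\bar x,\bar f)$. So Lemma 1(b) and (3.1) give an active $\tau$ for which $y$ maximizes $\tau f(x,\cdot)$ on $Y$. Hence $\theta=\tau(f(x,y)-z)\ge0$, and $z\in P_\delta(x)$. □

The isolation in (iii) is weaker than the linear growth assumed in [6].

**DEFINITION 3.** Let $M\subset\Sigma$ be nonempty, compact and convex, and put $D:=M\cap\Sigma_0$. A nonempty compact set $K\subset M$ is *linked* if $D$ has a neighbourhood $N$ in $\Sigma$ such that no continuous map $K\to N$ fixes every point of $K\cap D$.

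**PROPOSITION 3.**

(i) *If $D=\emptyset$, every nonempty compact $K\subset M$ is linked.*

(ii) *A compact connected $K\subset M$ that meets two components of $D$ is linked.*

(iii) *If $Q$ is polyhedral and $D$ is not contractible, then $M$ is linked.*

(iv) *If $M$ is the intersection of $\Sigma$ with a linear subspace, and $M\ne D$, then $M$ is linked.*

**PROOF.** For (i), take $N=\emptyset$. For (ii), split $D$ into two disjoint compact sets that separate the two components, and let $N$ be a union of disjoint open neighbourhoods of these sets.

In (iii) and (iv), assume $D\ne\emptyset$. In (iii), $D$ is a finite union of compact convex sets. In (iv), it is the relative boundary of $M$, a topological sphere. In both cases $D$ is not contractible and is a retract of some neighbourhood $N$ (see [2]). A continuous map $M\to N$ fixing $D$ would make $D$ a retract of the convex set $M$, and hence contractible. □

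## 4. Necessary conditions

**THEOREM 1.** *Let $(\bar x,\bar y)$ be a local weak minimax of* (WMM)*, satisfying* (1.1)*. Let the inner problem be locally convexlike there, with weight set $M$. Then every linked set $K\subset M$ contains a weight $\tau$ for which $(\mathrm L_\tau)$ holds.*

*In particular, if $M$ is linked, then $(\mathrm L_\tau)$ holds for some $\tau\in M$, and so does* (1.2)*. If $M$ has no degenerate weight, then $(\mathrm L_\tau)$ holds for every $\tau\in M$.*

**PROOF.** Suppose that $(\mathrm L_\tau)$ fails for every $\tau\in K$. Proposition 1, applied to the singletons in $K$, gives $c$, $\delta_1$ and maps $x_t(\tau)$. Fix $\delta\le\delta_1$ small enough for Definitions 1 and 2, and put

$$\sigma_x(\omega):=\max_{y\in Y_\delta}\omega(f(x,y)-\bar f)\qquad(\omega\in\Sigma).$$

This function is convex and continuous in $\omega$, and $L$-Lipschitz in $x$. The function $\sigma_{\bar x}$ is nonnegative, with zero set $M$. Since $\operatorname{co}P_\delta(x)$ is closed, separation gives

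$$z\in\operatorname{co}P_\delta(x)\iff\omega(z-\bar f)\le\sigma_x(\omega)\quad\text{for all }\omega\in\Sigma.\tag{4.1}$$

Fix $\tau_0\in\Sigma\setminus\Sigma_0$. The set $Q_1:=\{q\in Q:\tau_0q=1\}$ is compact and convex, and contains $e$. Let $d(\omega):=\min_{q\in Q_1}\omega q$, which vanishes exactly on $\Sigma_0$. Let $R$ be the maximum of $\omega q$ on $\Sigma\times Q_1$. By compactness, every neighbourhood of $D$ contains one of the sets

$$N_\gamma:=\{\omega\in\Sigma:\sigma_{\bar x}(\omega)<\gamma,\ d(\omega)<\gamma\}\qquad(\gamma>0).$$

For each $\gamma$, a continuous map $K\to N_\gamma$ fixing $K\cap D$ will be constructed, contradicting linking. All estimates below are uniform in $\tau\in K$.

*Step 1: directions.* Choose $0<\beta<1$ with $3\beta\max\{1,2L/c\}<\gamma$. Let $\hat q(\tau)$ be the unique minimizer on $Q_1$ of

$$q\mapsto\tau q+\beta\|q\|^2/\max\nolimits_{Q_1}\|\cdot\|^2 .$$

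Then $q(\tau):=(1-\beta)\hat q(\tau)+\beta e\in Q_1$ is continuous, and

$$q(\tau)\ge\beta e,\qquad \tau q(\tau)\le d(\tau)+2\beta.\tag{4.2}$$

*Step 2: new weights.* For $\tau\in K$, write $x=x_t(\tau)$ and $q=q(\tau)$, and put

$$s:=\min_{\omega\in\Sigma}\frac{\sigma_x(\omega)}{\omega q}.$$

Since $\sigma_x\ge-Lt$ and $\sigma_x(\tau)\le-ct$,

$$-Lt/\beta\le s\le-ct/(\tau q)\le-ct/R.\tag{4.3}$$

Let $\omega_t(\tau)$ minimize the strictly convex function $\sigma_x(\omega)-s\,\omega q+t^2\|\omega\|^2$ on $\Sigma$. The minimizer is unique, hence continuous in $\tau$. The sum of the first two terms has minimum zero. So $\omega=\omega_t(\tau)$ satisfies

$$\sigma_x(\omega)-s\,\omega q=O(t^2).\tag{4.4}$$

It follows that $\sigma_{\bar x}(\omega)+|s|\,\omega q\le2Lt$ for small $t$. With (4.3), this gives

$$\sigma_{\bar x}(\omega)<\gamma,\qquad \omega q\le(2L/c)\,\tau q.\tag{4.5}$$

*Step 3: for small $t$, $d(\omega_t(\tau))<\gamma$ for all $\tau\in K$.* Suppose instead that $d(\omega)\ge\gamma$ along a sequence $t\to0$, with $\tau$ depending on $t$.

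Choose $x'\in X$ with $\|x'-x\|=O(t^{3/2})$. Define $s'$ like $s$, with $x'$ in place of $x$, so that $s'=s+O(t^{3/2})$. By (4.1), $\bar f+s'q\in\operatorname{co}P_\delta(x')$, and this point tends to $\bar f$. Definition 2 therefore gives $y\in Y_\delta$ and $u\in Q$ with

$$f(x',y)=\bar f+s'q+u .$$

If $\omega^*$ attains the minimum defining $s'$, then

$$\omega^*(f(x',y)-\bar f)\ge s'\omega^*q=\sigma_{x'}(\omega^*).$$

Thus $y$ maximizes $\omega^*f(x',\cdot)$ on $Y_\delta$, and so $y\in E_\delta(x')$. Moreover, by (4.4),

$$\gamma\,\tau_0u\le\omega u\le\sigma_{x'}(\omega)-s'\omega q=O(t^{3/2}).$$

Hence $u=O(t^{3/2})$. By (4.2) and (4.3), $f(x',y)\to\bar f$ and, for small $t$,

$$f(x',y)<\bar f-\frac{c\beta}{2R}\,te .$$

As $\|x'-\bar x\|\le2t$, this contradicts Definition 1.

*Step 4: the map.* Fix a small $t$, and define

$$G(\tau):=\tau+\min\{1,d(\tau)/\beta\}\,(\omega_t(\tau)-\tau).$$

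This map is continuous and fixes $K\cap D$. By convexity and (4.5), $\sigma_{\bar x}(G(\tau))<\gamma$. If $d(\tau)\ge\beta$, then $G(\tau)=\omega_t(\tau)$, and $d(G(\tau))<\gamma$ by Step 3. If $d(\tau)<\beta$, then (4.2) and (4.5) give

$$d(G(\tau))\le G(\tau)q(\tau)\le3\beta\max\{1,2L/c\}<\gamma.$$

So $G$ maps $K$ into $N_\gamma$, which is the required contradiction. The last assertion follows from Proposition 3(i), applied to singletons. □

**COROLLARY 1.** *Assume* (1.1)*, and let $\tau\in\Sigma$. Suppose that $\bar y$ locally maximizes $\tau f(\bar x,\cdot)$ on $Y$. Suppose also that there are $\hat y(x)\in Y$ with*

$$\hat y(x)\to\bar y,\qquad \tau f(x,\hat y(x))\ge\tau\bar f-o(\|x-\bar x\|)\qquad\text{as }x\to\bar x\text{ in }X .$$

*Then $(\mathrm L_\tau)$ and* (1.2) *hold.*

**PROOF.** The point is a local weak minimax of the scalar function $\tau f$. Its inner problem is locally convexlike by Proposition 2(i), and has no degenerate weight. Apply Theorem 1, and use $\partial(\tau f)=\tau\,\partial f$. □

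**REMARKS.** The hypotheses of Corollary 1 follow from hypotheses (i) and (vi) of [6, Theorem 1]. So hypotheses (ii)–(v) there are not needed for (1.2). Theorem 1 also covers minimax points for which no weight satisfies the hypotheses of Corollary 1. An instance is the origin for

$$f(x,y)=(\min\{x,2x\}-y^2,\ \min\{-x,-2x\}-y^2),\qquad Q=\mathbb R^2_+ ,$$

where $M=\Sigma$ and $D$ has two points.

The inner conditions of [6] concern a local maximizer $\hat y(x)$ of $\tau f(x,\cdot)$, and are written with auxiliary constraints, which are not used here. At such a point near $\bar y$, Lemma 1(b) gives the ordinary conditions $\tau B=\lambda\zeta$ and $\lambda h(\hat y(x))=0$. For a matrix form, extend $\tau=\tau_1$ to a basis $\tau_1,\dots,\tau_r$ in $Q^*$. The dual basis $b_1,\dots,b_r$ generates a cone containing $Q$, and

$$B=(b_1\lambda)\zeta+\sum_{i\ge2}b_i(\tau_iB).$$

Here the rows $\tau_iB$ serve as gradients of $r-1$ auxiliary linear constraints.

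The matrix $\xi$ in (1.2) must be taken from the projection of the joint Jacobian, and [6] is read here in that sense. Indeed, $f(x,y)=|x|-\bigl|\,y+|x|-x\,\bigr|$ has a minimax at the origin, although $f(x,0)=x$.

The next theorem assumes no convexity. Its proof selects a radius by Struwe's monotonicity device [15].

**THEOREM 2.** *Let $(\bar x,\bar y)$ be a local weak minimax of* (WMM)*, satisfying* (1.1)*. Suppose that $\tau A_y\notin N_h(\bar y)$ for all $\tau\in\Sigma_0$ and $A\in\partial f(\bar x,\bar y)$. Then $(\mathrm L_\Sigma)$ holds.*

**PROOF.** By compactness and upper semicontinuity, there is $\varepsilon>0$ such that

$$\operatorname{dist}(\tau A_y,N_h(y))>2\varepsilon\qquad(\tau\in\Sigma_0,\ A\in\partial f(x,y))\tag{4.6}$$

for all feasible $(x,y)$ near $(\bar x,\bar y)$.

Suppose that $(\mathrm L_\Sigma)$ fails. Apply Proposition 1 with $\mathcal J=\{\Sigma\}$, and project the resulting points onto $X$. This gives $x_t\in X$ with $\|x_t-\bar x\|\le2t$, such that

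$$v_t(\delta):=\max_{y\in Y_\delta}\varphi_\Sigma(f(x_t,y)-\bar f)\in[-2Lt,-ct/2]\qquad(0<\delta\le\delta_1).$$

Decrease $\delta_1$ so that (4.6) and Definition 1 apply. The function $v_t$ is nondecreasing. So the set of $\delta\in(0,\delta_1)$ where $v_t'(\delta)$ fails to exist, or exceeds $\varepsilon$, has measure at most $2Lt/\varepsilon$. Choose small $t_k>0$ with $\sum_k2Lt_k/\varepsilon<\delta_1$. Then some $\delta\in(0,\delta_1)$ satisfies $v_{t_k}'(\delta)\le\varepsilon$ for every $k$.

Let $y_k$ attain $v_{t_k}(\delta)$. Then $y_k\in E_\delta(x_{t_k})$. For $y\in Y$ near $y_k$,

$$\varphi_\Sigma(f(x_{t_k},y)-\bar f)\le v_{t_k}(\delta+\|y-y_k\|)\le v_{t_k}(\delta)+2\varepsilon\|y-y_k\| .$$

By Lemma 1(b) and (4.6), some active weight lies in $\operatorname{int}Q^*$. It annihilates the vector $f(x_{t_k},y_k)-\bar f-v_{t_k}(\delta)e\in Q$, which must therefore vanish. Thus $f(x_{t_k},y_k)\to\bar f$ and $f(x_{t_k},y_k)\le\bar f-(c/2)t_ke$, contradicting Definition 1. □

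## 5. Converse results

In the following two examples, $Q=\mathbb R^2_+$, $e=(1,1)^{\mathsf T}$, $X=Y=\mathbb R$ and $(\bar x,\bar y)=(0,0)$.

**EXAMPLE 1.** Let

$$f(x,y):=(y-x,\ \min\{y-4x,\,-2y-x\}).$$

This function is concave, and $(f_1+f_2)(0,y)\le-|y|$. Both components increase strictly in $y$ for $y<x$. So every weak local maximum has $f_1\ge0$, and the origin is a local weak minimax. But every $A_x$ has negative entries, so (1.2) fails. Thus concavity and linear growth together do not suffice. Here $M=\{\tau\in\Sigma:\tau_1\le2\tau_2\}$, and $D$ is a single point.

**EXAMPLE 2.** Let $f(x,y):=(\rho(x,y),\rho(x,-y))$, where

$$\rho(x,y):=\min\{y-x,\ \max\{3y,-y\}-3x\}.$$

For $|y|<x$, both components increase strictly with $|y|$. For $|y|\ge x$, the vector $f=(y-x,-y-x)$ has a nonnegative component. So the origin is a local weak minimax, and again every $A_x$ has negative entries. Here $M_\delta=\{(\frac12,\frac12)\}$ is linked. Hence neither the convexlike hypothesis of Theorem 1 nor the hypothesis on degenerate weights in Theorem 2 can be omitted.

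**THEOREM 3.** *Let $M\subset\Sigma$ be nonempty, compact and convex. Assume that either*

(a) *$Q=\mathbb R^r_+$ and $r\le4$, or*

(b) *$M$ is the intersection of $\Sigma$ with a linear subspace.*

*Then the following are equivalent:*

(i) *$M$ is linked;*

(ii) *$(\mathrm L_\tau)$ holds for some $\tau\in M$ at every local weak minimax that satisfies* (1.1) *and has a locally convexlike inner problem with weight set $M$.*

*If $M$ is not linked, then even* (1.2) *fails for some such problem, which is unconstrained and $Q$-concave in $y$ for $x$ near $\bar x$.*

**PROOF.** Theorem 1 gives (i) ⇒ (ii). Suppose that $M$ is not linked.

*Step 1.* There are $\varepsilon>0$ and a continuous convex function $\sigma:M\to(-\infty,-\varepsilon]$ with the following property.

(∗) If $a\in\mathbb R^r$ satisfies $\tau a\le\sigma(\tau)$ on $M$, with equality at a point of $M\setminus\Sigma_0$, then $a\not\le\varepsilon e$.

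In case (b), Proposition 3(iv) gives $M\subset\Sigma_0$, and a constant $\sigma$ will do.

In case (a), $D$ is nonempty and contractible, by Proposition 3. Let $Z$ be the simplicial complex of those index sets on which some $\tau\in M$ vanishes. It is the nerve of the covering of $D$ by the compact convex sets $M\cap\{\tau_i=0\}$. The nerve of such a covering has the homotopy type of the union (see [1]), so $Z$ is contractible.

The complex $Z$ is either a cone or a path with four vertices. Indeed, if $Z$ has no triangle, it is a tree with at most four vertices, and the claim is clear. Otherwise relabel so that $\{1,2,3\}\in Z$. Since weights are nonzero, $r=4$ and $\{1,2,3,4\}\notin Z$. If $4$ is not a vertex, then $Z$ is a simplex. If it is a vertex, its link is a proper subcomplex of the triangle, and $Z$ is homotopy equivalent to the suspension of this link. The link must then be a point, an edge or a path with two edges. Each of these is a cone, and its apex is an apex of $Z$.

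For each maximal face $I_l$ of $Z$, choose $\tau^l\in M$ with zero set $I_l$. For positive numbers $w_l$, specified below, define

$$\mu(\tau):=\max\Bigl\{\sum_lw_l\alpha_l:\ \alpha_l\ge0,\ \sum_l\alpha_l\tau^l\le\tau\ \text{componentwise}\Bigr\}.$$

This function is concave and polyhedral on the orthant, hence continuous, and $\mu(\tau^l)\ge w_l$. It is positive on $M$, because the zero set of each $\tau\in M$ lies in some $I_l$.

The $w_l$ can be chosen so that every optimal combination $\sum\alpha_l\tau^l$ has a zero coordinate.

- If $Z$ is a cone, all the $\tau^l$ vanish at its apex. Take $w_l=1$.
- If $Z$ is the path, let $I_1,I_2,I_3$ be $\{1,2\},\{2,3\},\{3,4\}$. Then $\tau^1+\tau^3\ge\kappa\tau^2$ for some $\kappa>0$. Take $w_1=w_3=1$ and $w_2>2/\kappa$. An optimal $\alpha$ has $\alpha_1\alpha_3=0$, since otherwise exchanging a small multiple of $\tau^1+\tau^3$ for the same multiple of $\kappa\tau^2$ would improve it. So the combination vanishes in coordinate $2$ or $3$.

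Choose $\varepsilon>0$ with $\mu\ge3\varepsilon$ on $M$, and put $\sigma:=2\varepsilon-\mu$. Suppose that $a\le\varepsilon e$ and that $\tau a\le\sigma(\tau)$ on $M$. Let $\tau\in M\setminus\Sigma_0$, with optimal $\alpha$. Then $\sum\alpha_l\tau^l\ne\tau$, so $\sum\alpha_l<1$, and

$$\tau(a-\varepsilon e)\le\sum_l\alpha_l\tau^l(a-\varepsilon e)\le\sum_l\alpha_l(\varepsilon-w_l)<\varepsilon-\mu(\tau).$$

Hence $\tau a<\sigma(\tau)$, which proves (∗).

*Step 2.* Fix $\tau_0\in\Sigma\setminus\Sigma_0$. For $x\in\mathbb R$ and $y\in H:=\ker\tau_0\cong\mathbb R^{r-1}$, define

$$\psi(x,y):=\max_{\tau\in M}\,[\tau y-x\sigma(\tau)],\qquad f(x,y):=y-(1+x)\psi(x,y)\,e .$$

The function $f$ is locally Lipschitz, and $Q$-concave in $y$ for $x>-1$. Take $(\bar x,\bar y)=(0,0)$.

A weight $\tau$ lies in the weight set exactly when $\tau y\le\max_{\tau'\in M}\tau'y$ on $H$. Adding multiples of $e$ extends this inequality to $\mathbb R^r$, so the weight set is $M$. Since $\psi_x\ge\varepsilon$ wherever the derivative exists, every $A\in\partial f(0,0)$ has $A_x\le-\varepsilon e$. So (1.2) fails.

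It remains to show that the origin is a local weak minimax. As $M\ne\emptyset$, $0\in E_\delta(0)$. Since $y=f-(\tau_0f)e$, the convergence $f(x_k,y_k)\to0$ forces $y_k\to0$. It therefore suffices to prove that $f(x,y)\not<0$ when $y$ is a weak local maximum of $f(x,\cdot)$, $|x|<1$, and $\psi=\psi(x,y)$ satisfies $|\psi|\le\varepsilon$.

If $x\le0$, a weight $\tau$ attaining $\psi$ gives $\tau f(x,y)=x(\sigma(\tau)-\psi)\ge0$.

If $x>0$, concavity gives $\tau'\in\Sigma$ such that $y$ maximizes $\tau'f(x,\cdot)$. The weights attaining $\psi$ form a convex set, because $\sigma$ is convex, and their restrictions to $H$ make up $\partial_y\psi$. So $\tau'=(1+x)\tau$ on $H$ for one of these weights $\tau$. Comparing values at $e$ as well,

$$\tau=\frac{\tau'+x\tau_0}{1+x}\notin\Sigma_0 .$$

The vector $a:=(y-\psi e)/x$ satisfies $\tau''a\le\sigma(\tau'')$ for all $\tau''\in M$, with equality at $\tau$. By (∗), $a\not\le\varepsilon e$, and so $a\not\le\psi e$. Hence $f(x,y)=x(a-\psi e)\not\le0$. □

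**REMARK.** In case (a), the proof shows that the rule is guaranteed exactly when $D$ is empty or not contractible. In case (b), it is guaranteed exactly when some weight in $M$ is nondegenerate. Outside these cases, linking remains sufficient by Theorem 1, but its necessity is not asserted.
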